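\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\Om}{\Omega}
\newcommand{\La}{\Lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\ol}{\overline}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcD}{\mathcal D}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Image}{Im}

\begin{document}

\title{A Short Proof of Boundary Observability for a Class of Degenerate Schr\"odinger Equations}
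\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for $\im\pt_t\vp-\Div(A\nabla\vp)=0$ on the unit square, where $A=\diag(x_1^{\al_1},x_2^{\al_2})$ and $0<\al_1\le\al_2<1$. Yang, Gu, Zhao and Zhou proved that the normal derivative on the two sides $x_1=1$ and $x_2=1$ observes every solution of finite energy when
\[
T>T_0=\frac{4\sqrt2}{(1-\al_1)(2-\al_2)}.
\]
Their proof truncates the domain and establishes the convergence of resolvents, eigenpairs, solutions and traces. We give a direct proof from one multiplier identity on an interval and the Pythagorean theorem. It uses no domain approximation, eigenfunction expansion, Hardy inequality or compactness. A single estimate gives the $L^2$ regularity of the normal derivative for all $T>0$, and observability with an explicit constant in the larger range $T>2/(2-\al_2)$. In an appendix, a standard compactness argument extends observability to every $T>0$, without an explicit constant.
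\end{abstract}

\section{Introduction}\label{S1}

This paper is about the degenerate Schr\"odinger equation
\begin{equation}\label{eq}
\begin{cases}
\im\pt_t\vp-\Div(A\nabla\vp)=0, &\text{in } Q=\Om\times(0,T),\\
\vp=0, &\text{on } \pt\Om\times(0,T),\\
\vp(0)=\vp^0, &\text{in } \Om.
\end{cases}
\end{equation}
Here $T>0$, $\La=(0,1)$, $\Om=\La\times\La$, and
\[
A=\diag(x_1^{\al_1},x_2^{\al_2}),\qquad \al_1,\al_2\in(0,1).
\]
The datum lies in the weighted space $H_0^1(\Om;A)$ of Section \ref{S2}. Its squared norm is a sum of two directional energies:
\begin{equation}\label{norm}
\|f\|_{H_0^1(\Om;A)}^2=E_1(f)+E_2(f),\qquad E_j(f)=\int_\Om x_j^{\al_j}|\pt_{x_j}f|^2\df x.
\end{equation}
We observe the normal derivative on $\Sigma^+=\Ga^+\times(0,T)$, where
\[
\Ga^+=\Ga_1^1\cup\Ga_2^1,\qquad \Ga_1^1=\{1\}\times\La,\qquad \Ga_2^1=\La\times\{1\}.
\]

Observability inequalities are the dual form of exact controllability \cite{Lions}. For the non-degenerate Schr\"odinger equation they were obtained with multipliers by Lasiecka and Triggiani \cite{LT} and by Machtyngier \cite{Mach}. On an interval, the multiplier method was adapted to degenerate wave equations by Alabau-Boussouira, Cannarsa and Leugering \cite{ACL}, and to degenerate and singular Schr\"odinger equations by Fragnelli, Moumni and Salhi \cite{FMS}.

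In two dimensions, solutions need not belong to $H^2(\Om)$, and the integrations by parts are harder to justify. Shape design deals with this by removing a layer along the degenerate boundary and letting its width tend to zero. It was applied to $A=\diag(1,x_2^\al)$ in \cite{YSWZ}, and to \eqref{eq} by Yang, Gu, Zhao and Zhou \cite{YGZZ}. Their main result \cite[Theorem 4.3]{YGZZ} says that, if $\al_1\le\al_2$, then for all $\vp^0\in H_0^1(\Om;A)$,
\begin{equation}\label{obs}
\|\vp^0\|_{H_0^1(\Om;A)}^2\le C(\al_1,\al_2,T)\iint_{\Sigma^+}\Big|\frac{\pt\vp}{\pt\nu}\Big|^2\df S\df t,
\end{equation}
provided that $T>T_0=4\sqrt2/((1-\al_1)(2-\al_2))$. Theirs is the only proof of this theorem that we know in the literature. It requires the convergence of the resolvents, eigenvalues, eigenfunctions, solutions and traces of the truncated problems, the growth of Bessel zeros, and two separate multiplier computations in two dimensions.

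We replace all of this with the estimate
\begin{equation}\label{key}
\left|\int_0^T\!\!\int_{\Ga_j^1}\Big|\frac{\pt\vp}{\pt\nu}\Big|^2\df S\df t-(2-\al_j)\,T\,E_j(\vp^0)\right|\le 2E_j(\vp^0),\qquad j=1,2,
\end{equation}
which holds for all $T>0$ and $\vp^0\in H_0^1(\Om;A)$. Its upper half is the trace estimate, and its lower half gives \eqref{obs}. Two facts explain \eqref{key}. First, the evolution in the variable tangent to $\Ga_j^1$ is unitary, so the estimate reduces to one on an interval. Second, on an interval the flux $x^\al u'$ of a function in the operator domain belongs to $H^1$, even when $u\notin H^2$. Once the multiplier identity is written in terms of the flux, the degenerate endpoint needs no separate treatment.

Both ingredients have precedents. The multiplier is the classical one of \cite{Mach}, which is also used in \cite{YGZZ}, and one-dimensional trace and observability inequalities are already in \cite{FMS}. The reduction is Miller's tensor product argument \cite{Miller1}, \cite[Lemma 7.1]{Miller2}, which develops a remark of Burq. A related reduction for a degenerate parabolic equation appears in \cite{YZ}. Our contribution is to apply these ideas to each directional energy separately, and so to obtain a short, complete proof for \eqref{eq}. We prove both ingredients and use no result from these papers.

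Section \ref{S2} sets up the spaces, the weak solutions and a dense class of separated solutions. Section \ref{S3} proves \eqref{key}, first on an interval and then on the square. The main results are Theorem \ref{T1}, which contains the trace estimate of \cite{YGZZ}, and Theorem \ref{T2}, which contains its observability theorem. Section \ref{S4} is an appendix on small times and is not needed for either.

\section{Preliminary}\label{S2}

Functions are complex valued, and $\|\cdot\|$ is the norm of $L^2(\La)$.

\subsection{Energy spaces}

For $\al\in(0,1)$, put $e_\al(u)=\int_0^1x^\al|u'|^2\df x$. Let $V_\al$ be the closure of $C_0^\infty(\La)$ in the Hilbert space $\{u\in L^2(\La): x^{\al/2}u'\in L^2(\La)\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\Big(\int_x^y|u'|\df s\Big)^2\le e_\al(u)\int_x^ys^{-\al}\df s,\qquad 0\le x\le y\le1.
\end{equation}
Since $\al<1$, this gives $V_\al\subseteq W_0^{1,1}(\La)$. So each $u\in V_\al$ is absolutely continuous on $[0,1]$ and vanishes at both endpoints. Taking $y=1$ in \eqref{CS} and integrating in $x$, we find
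\begin{equation}\label{P}
\|u\|^2\le\frac{e_\al(u)}{2-\al}\le e_\al(u).
\end{equation}

Likewise, $H_0^1(\Om;A)$ is the closure of $C_0^\infty(\Om)$ in the Hilbert space
\[
H^1(\Om;A)=\big\{f\in L^2(\Om): x_j^{\al_j/2}\pt_{x_j}f\in L^2(\Om),\ j=1,2\big\}.
\]
Applying \eqref{P} to test functions along horizontal lines shows that \eqref{norm} defines an equivalent norm on $H_0^1(\Om;A)$. The dual space, with pivot $L^2(\Om)$, is $H^{-1}(\Om;A)$.

\subsection{Weak solution}

We use the following textbook facts. A densely defined, closed, nonnegative quadratic form $q$ with domain $V$ is represented by a self-adjoint operator $L\ge0$, with $V=D(L^{1/2})$ and $q(u)=\|L^{1/2}u\|^2$ in the norm of the underlying Hilbert space \cite[Chapter VI, \S2]{Kato}. By the spectral theorem, the unitary group $e^{\im tL}$ preserves $q$ and is strongly continuous on $V$. Moreover, $t\mapsto e^{\im tL}u^0$ belongs to $C^1(\R;D(L))$ when $u^0\in D(L^2)$. We write $L_\al$ for the operator in $L^2(\La)$ given by $e_\al$ on $V_\al$, and $\mcA$ for the operator in $L^2(\Om)$ given by $E_1+E_2$ on $H_0^1(\Om;A)$.

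A \emph{weak solution} of \eqref{eq} is a function $\vp\in L^2(0,T;H_0^1(\Om;A))\cap H^1(0,T;H^{-1}(\Om;A))$ such that $\vp(0)=\vp^0$ and, for a.e.\ $t$,
\[
\im\langle\pt_t\vp,\psi\rangle+\int_\Om A\nabla\vp\cdot\nabla\ol\psi\df x=0\qquad\text{for all }\psi\in H_0^1(\Om;A).
\]
For $\vp^0\in H_0^1(\Om;A)$, the function $e^{\im t\mcA}\vp^0$ is a weak solution. It is the only one, since the choice $\psi=\vp(t)$ shows, on taking imaginary parts, that weak solutions conserve the $L^2$ norm. In particular,
\begin{equation}\label{cons}
\|\vp(t)\|_{H_0^1(\Om;A)}=\|\vp^0\|_{H_0^1(\Om;A)}.
\end{equation}

As usual, the normal derivative is understood through Green's formula. Note that $A\nu=\nu$ on $\Ga^+$.

\begin{definition}\label{D}
A weak solution $\vp$ has normal derivative $\pt\vp/\pt\nu=g\in L^2(\Sigma^+)$ if
\begin{equation}\label{green}
\iint_{\Sigma^+}g\,\ol\psi\df S\df t=\iint_Q\big(A\nabla\vp\cdot\nabla\ol\psi-\im\vp\,\pt_t\ol\psi\big)\df x\df t
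\end{equation}
for every $\psi\in C^\infty(\ol Q)$ with support in $(\Om\cup\Ga^+)\times(0,T)$.
\end{definition}

There is at most one such $g$, because the restrictions of these $\psi$ are dense in $L^2(\Sigma^+)$.

\subsection{Method of separation of variables}

Let $u^0\in D(L_\al^2)$ and $u(t)=e^{\im tL_\al}u^0$. Since $L_\al u=-(x^\al u_x)_x$ in the sense of distributions, $u$ and its flux $p=x^\al u_x$ satisfy
\begin{equation}\label{flux}
u\in C^1(\R;V_\al),\qquad p\in C(\R;H^1(\La)),\qquad \im u_t=p_x .
\end{equation}
In particular, $p(\cdot,t)$ is absolutely continuous on $[0,1]$, and $u_x(1,t)=p(1,t)$ is a classical derivative.

Write $(u\otimes v)(x_1,x_2)=u(x_1)v(x_2)$, and set
\[
\mcD=\operatorname{span}\big\{u^0\otimes v^0: u^0\in D(L_{\al_1}^2),\ v^0\in D(L_{\al_2}^2)\big\}.
\]

\begin{lemma}\label{L1}
The space $\mcD$ is a dense subspace of $H_0^1(\Om;A)$. If $u^0\in D(L_{\al_1}^2)$ and $v^0\in D(L_{\al_2}^2)$, then the weak solution with datum $u^0\otimes v^0$ is $\vp=u\otimes v$, where $u=e^{\im tL_{\al_1}}u^0$ and $v=e^{\im tL_{\al_2}}v^0$. Its normal derivative is $u_x(1,t)v(x_2,t)$ on $\Ga_1^1$ and $u(x_1,t)v_x(1,t)$ on $\Ga_2^1$.
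\end{lemma}

\begin{proof}
We have $E_1(u\otimes v)=e_{\al_1}(u)\|v\|^2$ and $E_2(u\otimes v)=\|u\|^2e_{\al_2}(v)$, and a product of test functions is a test function. Hence $\otimes$ maps $V_{\al_1}\times V_{\al_2}$ continuously into $H_0^1(\Om;A)$.

Given $f\in C_0^\infty(\Om)$, choose $\chi\in C_0^\infty(\La)$ with $(\chi\otimes\chi)f=f$, and polynomials $P_n\to f$ in $C^1(\ol\Om)$. The functions $(\chi\otimes\chi)P_n$ lie in $\mcD$, because $C_0^\infty(\La)\subseteq D(L_\al^2)$. They converge to $f$ in $C^1(\ol\Om)$, so $\mcD$ is dense.

Let $p$ and $q$ be the fluxes of $u$ and $v$. By \eqref{flux}, $\vp=u\otimes v$ belongs to $C^1(\R;H_0^1(\Om;A))$, and
\[
A\nabla\vp=(p\otimes v,\ u\otimes q),\qquad \im\pt_t\vp=p_x\otimes v+u\otimes q_x.
\]
Multiply the second equation by $\ol\psi$, where $\psi\in C^\infty(\ol\Om)$ vanishes on $\{x_1x_2=0\}$. Integrating the two terms on the right by parts, in $x_1$ and $x_2$ respectively, gives
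\[
\int_\Om\big(\im\,\pt_t\vp\,\ol\psi+A\nabla\vp\cdot\nabla\ol\psi\big)\df x
=\int_{\Ga_1^1}p(1,t)\,v\,\ol\psi\df S+\int_{\Ga_2^1}u\,q(1,t)\,\ol\psi\df S.
\]
The case $\psi\in C_0^\infty(\Om)$ shows, by density, that $\vp$ is the weak solution. Taking $\psi$ as in Definition \ref{D} and integrating in $t$ gives \eqref{green}.
\end{proof}

\section{Observability}\label{S3}

\subsection{Observability on an interval}

\begin{lemma}\label{L2}
Let $\al\in(0,1)$, $u^0\in D(L_\al^2)$ and $u=e^{\im tL_\al}u^0$. For every $T>0$,
\begin{equation}\label{1d}
\left|\int_0^T|u_x(1,t)|^2\df t-(2-\al)\,T\,e_\al(u^0)\right|\le2\,e_\al(u^0)^{1/2}\|u^0\|\le2\,e_\al(u^0).
\end{equation}
\end{lemma}

\begin{proof}
The quantities $e=e_\al(u(t))$ and $\|u(t)\|$ do not depend on $t$. Put
\[
M(t)=\Image\int_0^1xu_x\ol u\df x.
\]
Since $x\le x^{\al/2}$, we have $|M(t)|\le e^{1/2}\|u^0\|$, and this is at most $e$ by \eqref{P}. By \eqref{flux}, $M$ is of class $C^1$, and
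\[
M'=\Image\int_0^1\big(xu_{tx}\ol u+xu_x\ol u_t\big)\df x
=-\Image\int_0^1u_t\,(\ol u+2x\ol u_x)\df x
=\Real\int_0^1p_x\,(\ol u+2x\ol u_x)\df x.
\]
Now $\int_0^1p_x\ol u\df x=-e$. Also $xu_x=x^{1-\al}p$, so
\[
2\Real\int_0^1p_x\,x\ol u_x\df x=\int_0^1x^{1-\al}\big(|p|^2\big)_x\df x
=|p(1,t)|^2-(1-\al)\int_0^1x^{-\al}|p|^2\df x,
\]
and the last integral equals $e$. The three integrations by parts are valid because $u$, $u_t$, $p$ and $x^{1-\al}$ are absolutely continuous on $[0,1]$. No other boundary terms occur, since $u$ vanishes at both endpoints and $x^{1-\al}$ vanishes at $0$. Therefore
\begin{equation}\label{id}
M'(t)=|u_x(1,t)|^2-(2-\al)\,e .
\end{equation}
Integrating over $(0,T)$ and using the bound on $M$ gives \eqref{1d}.
\end{proof}

\subsection{Observability on the square}

\begin{theorem}\label{T1}
Let $\al_1,\al_2\in(0,1)$, $T>0$ and $\vp^0\in H_0^1(\Om;A)$. The weak solution of \eqref{eq} has a normal derivative in $L^2(\Sigma^+)$, and \eqref{key} holds for $j=1,2$.
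\end{theorem}

\begin{proof}
{\it Step 1}. Let $\vp^0=\sum_{k=1}^Nu_k^0\otimes v_k^0\in\mcD$. By the Gram--Schmidt process, we may take the $v_k^0$ orthonormal in $L^2(\La)$. Their evolutions $v_k(t)=e^{\im tL_{\al_2}}v_k^0$ are then orthonormal at every time. Put $u_k=e^{\im tL_{\al_1}}u_k^0$. Lemma \ref{L1} and the Pythagorean theorem in the variable $x_2$ give
\begin{equation}\label{pyth}
\int_{\Ga_1^1}\Big|\frac{\pt\vp}{\pt\nu}\Big|^2\df S=\sum_{k=1}^N|\pt_xu_k(1,t)|^2,\qquad E_1(\vp^0)=\sum_{k=1}^Ne_{\al_1}(u_k^0).
\end{equation}
Summing \eqref{1d} over $k$ proves \eqref{key} for $j=1$. For $j=2$, exchange the two variables.

{\it Step 2}. For general $\vp^0$, choose $\vp_n^0\in\mcD$ converging to $\vp^0$ in $H_0^1(\Om;A)$. By \eqref{cons}, the solutions $\vp_n$ converge to $\vp$ in $C([0,T];H_0^1(\Om;A))$. By Step 1 applied to $\vp_n^0-\vp_m^0$, the functions $\pt\vp_n/\pt\nu$ converge to some $g$ in $L^2(\Sigma^+)$. Passing to the limit in \eqref{green} gives $\pt\vp/\pt\nu=g$, and then \eqref{key} passes to the limit as well.
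\end{proof}

\begin{remark}
The normal derivative in \cite{YGZZ} is the same function. There it is obtained from finite sums of products of eigenfunctions, which lie in $\mcD$, by taking limits of the data in $H_0^1(\Om;A)$ and of the traces in $L^2(\Sigma^+)$. Such limits preserve \eqref{green}, as in Step 2.
\end{remark}

\begin{theorem}\label{T2}
Let $0<\al_1\le\al_2<1$ and $T>2/(2-\al_2)$. For every $\vp^0\in H_0^1(\Om;A)$, the weak solution of \eqref{eq} satisfies
\[
\|\vp^0\|_{H_0^1(\Om;A)}^2\le\frac1{(2-\al_2)T-2}\iint_{\Sigma^+}\Big|\frac{\pt\vp}{\pt\nu}\Big|^2\df S\df t.
\]
In particular, \eqref{obs} holds for every $T>T_0=\dfrac{4\sqrt2}{(1-\al_1)(2-\al_2)}$.
\end{theorem}

\begin{proof}
Add the lower bounds in \eqref{key} for $j=1,2$, and use \eqref{norm} and $2-\al_1\ge2-\al_2$. The last assertion follows from $4\sqrt2/(1-\al_1)>2$.
\end{proof}

\begin{remark}
The number $T_0$ is called the minimal observability time in \cite{YGZZ}, although the theorem there asserts only that $T>T_0$ is sufficient. Theorem \ref{T2} shows that $T_0$ is not minimal. The time $T=2$ works for all $\al_1,\al_2\in(0,1)$, whereas $T_0>2\sqrt2$ and $T_0\to\infty$ as $\al_1\to1$.
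\end{remark}

\section{Appendix}\label{S4}

If no explicit constant is required, the restriction on $T$ can be removed. We use the classical compactness--uniqueness argument (see \cite{BLR,Mach,FMS}), which is needed only on the interval.

\begin{theorem}\label{T3}
Let $\al_1,\al_2\in(0,1)$. For every $T>0$ there is a constant $C(\al_1,\al_2,T)$ such that \eqref{obs} holds for all $\vp^0\in H_0^1(\Om;A)$.
\end{theorem}

\begin{proof}
Fix $\al\in(0,1)$. By \eqref{1d}, for each $\tau>0$ the map $u^0\mapsto u_x(1,\cdot)$ extends to a bounded operator $B_\tau:V_\al\to L^2(0,\tau)$. It suffices to prove
\begin{equation}\label{small}
e_\al(u^0)\le C(\al,T)\,\|B_Tu^0\|_{L^2(0,T)}^2\qquad\text{for all }u^0\in V_\al.
\end{equation}
Indeed, \eqref{pyth} and its analogue on $\Ga_2^1$ then give \eqref{obs} on $\mcD$, and Theorem \ref{T1} extends it by continuity.

{\it Step 1}. Compactness. From \eqref{1d} and Young's inequality,
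\[
e_\al(u^0)\le C(\al,\tau)\big(\|B_\tau u^0\|_{L^2(0,\tau)}^2+\|u^0\|^2\big).
\]
The embedding $V_\al\hookrightarrow L^2(\La)$ is compact, by \eqref{CS} and the Arzel\`a--Ascoli theorem. Applying the last inequality to differences, we see that any bounded sequence $(u_n^0)$ in $V_\al$ with $B_\tau u_n^0\to0$ has a subsequence converging in $V_\al$. Hence $N_\tau=\ker B_\tau$ is finite dimensional. Moreover, if \eqref{small} failed, such a sequence with $\tau=T$ and $e_\al(u_n^0)=1$ would produce a nonzero element of $N_T$.

{\it Step 2}. We show that $N_T=\{0\}$. The spaces $N_\tau$ are finite dimensional and nonincreasing in $\tau$, so $N_\sigma=N_\tau$ for some $T/2\le\sigma<\tau\le T$. For $0\le s\le\tau-\sigma$, the identity
\[
(B_\sigma e^{\im sL_\al}u^0)(t)=(B_\tau u^0)(t+s),\qquad\text{a.e. } t\in(0,\sigma),
\]
holds on $D(L_\al^2)$, and hence on $V_\al$. It shows that $e^{\im sL_\al}$ maps $N_\tau$ into $N_\sigma=N_\tau$, and this injective map is onto. Thus $N_\tau$ is a finite-dimensional space invariant under the whole unitary group, so it is spanned by eigenfunctions of $L_\al$. But if $u^0$ is an eigenfunction, then $M$ is constant, and \eqref{id} gives $|u_x(1,t)|^2=(2-\al)e_\al(u^0)>0$. So $N_\tau$ contains no eigenfunction, and $N_T\subseteq N_\tau=\{0\}$.
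\end{proof}

\end{document}
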